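# When Does a Smaller p Give a Sparser Solution?

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponent of an $L_p$ prior is routinely used to control sparsity. We ask whether it does. For $0<p<q\le1$, we compare a globally optimal $L_p$ solution with a globally optimal $L_q$ solution that has $k$ non-zeros and fits the same data at least as well. For Euclidean projection, we prove that the $L_p$ solution never has more than $k$ non-zeros. For least squares with restricted isometry constant $\delta=\delta_{2k}\le1/3$, the excess is at most $\max\{1,C\delta^2k\}$ for every data vector, where $C$ depends only on $p$ and $q$. The order $\delta^2k$ is attained, and the term $1$ can be dropped if and only if $q>1/2$. It is never needed when the $L_p$ solution comes from the penalty formulation.

## 1. Introduction

Non-convex $L_p$ priors are used in denoising and sparse coding because they are expected to explain the data with fewer coefficients than the $L_1$ prior. With $\|\cdot\|$ the Euclidean norm, they usually enter in one of three ways:

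1. the projection formulation, $\min\|Ax-b\|$ s.t. $\|x\|_p^p\le z$;
2. the penalty formulation, $\min\frac12\|Ax-b\|^2+\theta\|x\|_p^p$ with $\theta>0$;
3. the noise-constrained formulation, $\min\|x\|_p^p$ s.t. $\|Ax-b\|\le d$.

Das Gupta and Kumar [4] studied the first with $A=I$. They showed that each non-zero coordinate is the right (larger) root of a scalar equation, except that the smallest may be the left root. They also treat $p$ as a counterpart of the sparsity level in hard thresholding, and report that lowering it makes the output sparser. We ask whether this observation is a theorem.

At a fixed value of $z$ it is false. With $z=3$, the vector $(4,1)$ projects to $(3,0)$ for $p=1$ and to itself for $p=1/2$. However, $z$ has different units for different exponents. The meaningful question is this: **at the same quality of fit, can the smaller exponent use more non-zeros?**

We have not found this comparison in the literature on the projection, which concerns algorithms [9, 11], or in the work on solution paths for a fixed exponent [12]. The closest results are about sparse recovery. Gribonval and Nielsen [7] proved that if $L_q$ minimization recovers all $k$-sparse vectors from exact data, then so does $L_p$ minimization for $p<q$. In that regime the two solutions coincide. Outside it, Wang, Xu and Tang [8] gave a system whose $L_1$ solution has $2k$ non-zeros and whose $L_{1/2}$ solution has $5k$. Yang, Chen and Xiang [10] showed, for an $L_1$ residual constraint, that solutions are sparsest once $p$ is below an instance-dependent threshold. Chen et al. [3] bound the support size in terms of the penalty weight. Under restricted isometry, Foucart et al. [5, 6] bound the support of Lasso-type minimizers by a multiple of the sparsity of a planted signal.

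Our bounds compare any two exponents directly and make no assumption on $b$.

### 1.1. Comparison at equal fit

Call $x$ **$p$-optimal** for $(A,b)$ if no $x'$ satisfies
$$\|Ax'-b\|\le\|Ax-b\|,\qquad \|x'\|_p<\|x\|_p .$$
Global solutions of formulations 2 and 3 are $p$-optimal. So are those of formulation 1 when the ball contains no least squares solution. Conversely, a $p$-optimal $x$ minimizes the residual over $\|x'\|_p\le\|x\|_p$, because a point with a smaller residual could be shrunk slightly. For $A=I$ and $b=v$, the $p$-optimal vectors are exactly the nearest points to $v$ in $L_p$ balls. We call them **$p$-projections** of $v$.

Throughout, $0<p<q\le1$. Let $x$ be $p$-optimal and $y$ be $q$-optimal, with $\|Ax-b\|\ge\|Ay-b\|$ and $k=\|y\|_0\ge1$. Let $\delta=\delta_{2k}$ be the least number such that $\big|\|Ag\|^2-\|g\|^2\big|\le\delta\|g\|^2$ for all $2k$-sparse $g$. We prove the following bounds, with $C=C(p,q)$.

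| Setting | Upper bound on $\lVert x\rVert_0-k$ |
|---|---|
| $A=I$ | $0$ |
| $\delta\le1/3$, and $q>1/2$ or $x$ solves formulation 2 | $C\delta^2k$ |
| $\delta\le1/3$ and $q\le1/2$ | $\max\{1,C\delta^2k\}$ |

Section 4 shows that neither $\delta^2k$ nor $1$ can be removed.

The proof is an exchange argument. The extra coordinates of $x$ improve its fit, and this allows its $k$ leading coordinates to shrink. The rate of this exchange is a reciprocal Lagrange multiplier. After a suitable scaling, the exponent $q$ pays no more for the extra coordinates and gets a strictly better rate. Hence $y$ could be improved by using them too.

## 2. Sparsity of the Lp norm projection

We begin with the structure of an optimal vector. For $A=I$ this is essentially Eq. (7) and Props. 2.1 and 2.3 of [4]. The statement also holds with $q$ in place of $p$.

**Proposition 2.1.** *Let $x\ne0$ be $p$-optimal with support $S$, and suppose $\|Ag\|^2\le\Lambda\|g\|^2$ for all 2-sparse $g$. Put*
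$$a=A^T(b-Ax)/\Lambda,\qquad u=x+a,\qquad \tau=\min_{i\in S}|u_i|,\qquad \kappa=\frac{1-p}{2-p}.$$
*Call a non-zero $x_i$ a right root if $|x_i|\ge(1-p)|a_i|$.*

*(a) There is a multiplier $\lambda\ge0$ with $a_i=\lambda\,\mathrm{sgn}(x_i)|x_i|^{p-1}$ on $S$. Hence $|u_i|=|x_i|+|a_i|$ for all $i$, and right roots are the non-zero entries with $|x_i|\ge\kappa|u_i|$.*

*(b) If $|x_j|<|x_i|$, then $|u_j|\le|u_i|$.*

*(c) At most one non-zero entry is not a right root, and it is strictly the smallest non-zero entry in magnitude.*

*(d) $|a_j|\le\tau$ for all $j$, and $|u_j|\le\tau$ whenever $x_j$ is not a right root.*

Proof: The vector $x$ minimizes the residual over an $L_p$ ball. Restricted to $S$, the constraint is smooth with non-zero gradient, and the KKT condition gives (a). After changing signs of columns we may assume $x,a\ge0$. Whenever $\|Ag\|^2\le\Lambda\|g\|^2$,
$$\|A(x+g)-b\|^2-\|Ax-b\|^2\le\Lambda\big(\|x+g-u\|^2-\|x-u\|^2\big).\tag{1}$$
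If $g$ exchanges $x_i$ and $x_j$, the left side is non-negative and the right side is $2\Lambda(x_i-x_j)(u_i-u_j)$. This gives (b).

On any two coordinates of $S$, the Hessian of the Lagrangian $\frac1{2\Lambda}\|Ax-b\|^2+\frac\lambda p\|x\|_p^p$ is at most $\mathrm{diag}(1-(1-p)a_i/x_i)$. If neither entry is a right root, the Hessian is negative definite on their plane. This plane meets the tangent hyperplane of the constraint non-trivially, contradicting the second-order necessary condition. Since $a_i/x_i=\lambda x_i^{p-2}$ is non-increasing in $x_i$, (c) follows.

For (d), let $i$ attain $\tau$. If $x_j<x_i$ then $a_j\le u_j\le\tau$, and otherwise $a_j\le a_i\le\tau$. The second claim follows from (b) and (c). □

By (a) and (b), a single signed permutation makes a vector and its $p$-projection both non-negative and non-increasing. We then call the pair **sorted**.

Next we compare the multipliers for two exponents. We allow two different data vectors, as Section 3 will require.

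**Proposition 2.2.** *Let $0<\eta\le1-p$, $\ell>0$ and $\mu\ge(1+\eta)\ell$. Let $u,w,\bar x,y'$ be non-negative vectors such that*

- *$u_i-\bar x_i=\ell\bar x_i^{\,p-1}$ and $\bar x_i\ge\max\{1,\kappa u_i\}$ for all $i$;*
- *$w_i-y_i'=\mu (y_i')^{q-1}$ whenever $y_i'>0$.*

*Then*
$$\|w-y'\|+\frac8\eta\|u-w\|\ge(1+\eta)\|u-\bar x\|.\tag{2}$$

Proof: Drop the index and write $a=u-\bar x$, $c=w-y'\ge0$ and $e=u-w$. It suffices to show $(1+\eta)a\le c+8|e|/\eta$.

If $y'=0$, then $c\ge u-|e|\ge(2-p)a-|e|$.

If $0<y'\le\bar x$, then $c\ge\mu\bar x^{\,q-1}\ge(1+\eta)a$, because $\bar x\ge1$.

If $\bar x<y'\le2u$, we use that $t+\ell t^{p-1}$ increases for $t\ge\bar x$. This gives
$$w\ge y'+(1+\eta)\ell (y')^{p-1}\ge u+\eta\ell (y')^{p-1}.$$
Here $y'\le2\bar x/\kappa$, and $(2/\kappa)^{1-p}\le4$ by Bernoulli's inequality. Thus $|e|\ge\eta a/4$, which suffices.

If $y'>2u$, then $|e|>u\ge a$. □

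We now carry out the exchange.

**Proposition 2.3.** *There is $\varepsilon=\varepsilon(p,q)>0$ with the following property. Let $x$ be a $p$-projection of $u$ and $y$ a $q$-projection of $w$, both pairs sorted, with $\|x\|_0>\|y\|_0=k\ge1$. Put $H=\{1,\dots,k\}$ and*
$$\xi=x_{H^c},\quad r=\|u_H-x_H\|,\quad E_0=\|w_H-y_H\|^2,\quad D=\|u_{H^c}\|^2-\|u_{H^c}-\xi\|^2 .$$
*Then the following three inequalities cannot all hold:*
$$\|u-w\|\le\varepsilon r,\qquad E_0+D\le(1+\varepsilon)r^2,\qquad 2\|u-w\|\,\|\xi\|\le\varepsilon D.\tag{3}$$

Proof: Choose $\eta\in(0,1-p]$ and $\gamma\in(0,1)$ with
$$q(1-\gamma^p)>p(1+\eta),\tag{4}$$
and set $\varepsilon=\gamma\eta^2/20$. Suppose (3) holds. Scale all four vectors so that $x_{k+1}=1$. Then $0\le\xi_i\le1$, and the entries of $x_H$ are at least $1$. They are right roots by Prop. 2.1(c). Since $D>0$, we have $r>0$, so the multiplier $\lambda$ of $x$ is positive.

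*The right-root curve.* The function $t^{1-p}(u_i-t)$ has negative derivative on $(\kappa u_i,u_i]$. For $\ell\in[0,\lambda]$ and $i\in H$, the equation $u_i-\bar x_i=\ell\bar x_i^{\,p-1}$ therefore has a unique solution $\bar x_i\in[x_i,u_i]$. Along this curve, $E=\|u_H-\bar x\|^2$ increases continuously from $0$ to $r^2$. We use it as the parameter and write $\bar x(E)$ and $\ell(E)$. From $dE=-2\ell\sum_i\bar x_i^{\,p-1}d\bar x_i$ we get
$$\frac{d}{dE}\|\bar x(E)\|_p^p=-\frac{p}{2\ell(E)},\qquad 0<E<r^2 .$$
Put $D_1=(1-\gamma)D$ and $E_1=r^2-D_1$. By (3), $E_1\ge(\gamma-\varepsilon)r^2\ge\gamma r^2/2$.

*A competitor for $x$.* We have $\|u_{H^c}\|^2-\|u_{H^c}-\gamma\xi\|^2\ge\gamma D$. Hence $(\bar x(E_1),\gamma\xi)$ is at least as close to $u$ as $x$ is. Optimality of $x$ gives
$$(1-\gamma^p)\|\xi\|_p^p\le\|\bar x(E_1)\|_p^p-\|x_H\|_p^p=\int_0^{D_1}\frac{p\,dt}{2\ell(E_1+t)}.\tag{5}$$

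*A competitor for $y$.* Define the non-increasing function
$$Z(E)=\min\{\|y'\|_q^q:\ y'\in\mathbb R^k,\ \|w_H-y'\|^2\le E\}.$$
By (3), $\|w_{H^c}\|^2-\|w_{H^c}-\xi\|^2\ge D-2\|u-w\|\|\xi\|\ge D_1$. So if $y'$ attains $Z(E_0+D_1)$, then $(y',\xi)$ is at least as close to $w$ as $y$ is. Since $\|y\|_q^q\ge Z(E_0)$, optimality of $y$ gives
$$\|\xi\|_q^q\ge Z(E_0)-Z(E_0+D_1)\ge\int_0^{D_1}-Z'(E_0+t)\,dt.\tag{6}$$
The last inequality holds for every non-increasing function.

*Comparing the rates.* Fix $t\in(0,D_1)$, put $\bar E=E_1+t$, and let $y'$ attain $Z(E_0+t)$. By (3), $E_0+t\le\bar E+\varepsilon r^2$. Also $r^2\le2\bar E/\gamma$. Therefore
$$\|w_H-y'\|+\frac8\eta\|u-w\|\le\Big(1+\frac\varepsilon\gamma+\frac{8\varepsilon}\eta\sqrt{\frac2\gamma}\Big)\sqrt{\bar E}<(1+\eta)\sqrt{\bar E}.$$
Thus (2) fails for $\bar x(\bar E)$ and $y'$. It follows that $y'\ne0$ and that its multiplier satisfies $\mu<(1+\eta)\ell(\bar E)$.

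Lowering a positive entry $y_i'$ by a small amount $s$ raises the squared distance by $2\mu(y_i')^{q-1}s+s^2$. It lowers $\|y'\|_q^q$ by at least $q(y_i')^{q-1}s$. Hence, wherever the derivative exists,
$$-Z'(E_0+t)\ge\frac{q}{2(1+\eta)\ell(E_1+t)}.$$
Together with (4)–(6), this gives $\|\xi\|_q^q>\|\xi\|_p^p$. That is impossible, since $0\le\xi_i\le1$. □

**Theorem 2.4.** *Let $0<p<q\le1$. Let $x$ be a $p$-projection and $y$ a $q$-projection of $v$, with $\|v-x\|\ge\|v-y\|$. Then $\|x\|_0\le\|y\|_0$. If the $|v_i|$ are distinct, then $\mathrm{supp}(x)\subseteq\mathrm{supp}(y)$.*

Proof: If $y=0$, optimality forces $x=0$. Otherwise suppose $\|x\|_0>\|y\|_0$ and sort both pairs, so that $u=w$. Then
$$r^2-D-E_0=\|v-x\|^2-\|v-y\|^2\ge0,$$
so all of (3) holds, a contradiction. By Prop. 2.1(b), each support consists of the positions of the largest $|v_i|$, which gives the inclusion. □

The theorem applies in particular to projections onto balls of the same radius, $\|x\|_p\le\rho$ and $\|y\|_q\le\rho$, because the first ball lies inside the second.

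## 3. General sparse coding

We need two preliminary facts. The first says that a projection cannot leave many entries almost unshrunk while discarding one of comparable size. This is where the exponent $1/2$ enters.

**Proposition 3.1.** *There are an integer $N\ge1$ and a number $\sigma>0$, depending only on $q$, with $N=1$ when $q>1/2$, such that the following holds. Let $y$ be a $q$-projection of $w$, with $y_i=0$ and $|w_i|=\omega>0$. Then at most $N-1$ indices $j$ satisfy*
$$y_j\ne0,\qquad |w_j|\le2\omega,\qquad |w_j-y_j|\le\sigma\omega .$$

Proof: Choose $N$ and $t\in(0,1]$ with $q\sqrt{Nt}/4>t^q$. For $q>1/2$, take $N=1$ and $t$ small. Otherwise take $t=1$ and $N>16/q^2$. Put $\sigma=\sqrt{t/(4N)}\le1/2$.

Assume $w\ge0$ and $\omega=1$, and suppose there are $N$ such indices. Each has $w_j\ge1$ by Prop. 2.1(b), so $\sigma\le y_j\le2$. Lower these entries by $\sigma$ and set $y_i=t$. The squared distance changes by at most $3N\sigma^2-(2t-t^2)<0$. The value $\|y\|_q^q$ changes by at most $t^q-Nq\sigma/2=t^q-q\sqrt{Nt}/4<0$. This contradicts optimality. □

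For the rest of this section, $x$ is $p$-optimal and $y$ is $q$-optimal for $(A,b)$, and
$$\|Ax-b\|\ge\|Ay-b\|,\qquad k=\|y\|_0\ge1,\qquad \delta=\delta_{2k}(A)\le1/3.\tag{7}$$
Write $S$ and $T$ for the supports of $x$ and $y$, and put $h=x-y$. The second fact is a coarse bound. Its proof uses the comparison of exponents from [7] and the block decomposition from [2].

**Proposition 3.2.** *If (7) holds and $x\neq0$, then $\|h\|\le288\,\|(A^T(b-Ax))_T\|$. Moreover $|S\cup T|\le Kk$ for an integer $K$ depending only on $p$.*

Proof: Optimality gives $\|x\|_p\le\|y\|_p$, and hence $\|h_{T^c}\|_p^p\le\|h_T\|_p^p$. Split $h=h^0+h^1+\cdots$ into blocks of $k$ entries in order of decreasing magnitude. Then $\|h-h^0\|_p^p\le\|h^0\|_p^p$. Multiplying by the $(1-p)$-th power of the $k$-th largest magnitude gives $\|h-h^0\|_1\le\|h^0\|_1$. With $g=h^0+h^1$, we obtain
$$\sum_{j\ge2}\|h^j\|\le\|h-h^0\|_1/\sqrt k\le\|g\|.$$
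Distinct blocks satisfy $|\langle Ah^i,Ah^j\rangle|\le\delta\|h^i\|\|h^j\|$, so
$$\sqrt{1+\delta}\,\|g\|\|Ah\|\ge\langle Ag,Ah\rangle\ge(1-\delta-\sqrt2\delta)\|g\|^2 .$$
Thus $\|h\|\le2\|g\|\le12\|Ah\|$.

Apply Prop. 2.1 with $\Lambda=4/3$. By (7),
$$0\ge\|Ay-b\|^2-\|Ax-b\|^2=2\Lambda\langle a,h\rangle+\|Ah\|^2.\tag{8}$$
Outside $T$ we have $a_ih_i=a_ix_i\ge0$. Hence $\|Ah\|^2\le2\Lambda\|a_T\|\|h\|$, which gives the first claim. By Prop. 2.1(d), $\|h\|\le384\,\tau\sqrt k$. All but at most one index of $S\setminus T$ have $|h_i|\ge\kappa\tau$. So $|S\setminus T|\le1+(384/\kappa)^2k$. □

**Theorem 3.3.** *For $0<p<q\le1$ there is $C=C(p,q)$ such that (7) implies*
$$\|x\|_0-k\le\max\{1,\,C\delta^2k\}.$$
*If $q>1/2$, or if $x$ solves the penalty formulation, then $\|x\|_0-k\le C\delta^2k$.*

Proof: Put $m=\|x\|_0-k$ and assume $m\ge1$. We must prove $m\le C\delta^2k$ in each of three cases: $m\ge2$, $q>1/2$, or $x$ solves the penalty formulation. Below, $C$ denotes constants depending only on $p$ and $q$. Since $m\le Kk$, we may assume that $\delta$ is below a positive threshold depending only on $p$ and $q$. We proceed in four stages.

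*Stage 1: reduction to two projections.* Delete the columns outside $S\cup T$. Both vectors remain optimal. Splitting the remaining columns into at most $K$ groups of size at most $k$ shows that $\|A^TA-I\|\le K\delta$. Put $\Lambda=1+K\delta$, $\Gamma=A^TA/\Lambda$, and
$$a=A^T(b-Ax)/\Lambda,\quad c=A^T(b-Ay)/\Lambda,\quad u=x+a,\quad w=y+c .$$
Now (1) holds for every $g$; this is the usual majorization behind iterative thresholding [1]. Hence $x$ is a $p$-projection of $u$, and likewise $y$ is a $q$-projection of $w$.

Define $\tau$ and right roots using this $\Lambda$, and put $R=\|a_T\|$. We have $c=a+\Gamma h$, so $e:=u-w=(I-\Gamma)h$. Props. 2.1(d) and 3.2 give
$$R\le\tau\sqrt k,\qquad \|h\|+\|c_T\|\le CR,\qquad \|e\|\le C\delta R.\tag{9}$$

Sort the pairs $(u,x)$ and $(w,y)$ separately. By the rearrangement inequality, the sorted data vectors are at distance at most $\|e\|$. In the original indexing, let $H$ be the $k$ indices that come first when $(u,x)$ is sorted. The quantities of Prop. 2.3 are then
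$$r=\|a_H\|,\quad E_0=\|c_T\|^2,\quad\|\xi\|=\|x_{H^c}\|,\quad D=\|u_{H^c}\|^2-\|a_{H^c}\|^2\ge\sum_{i\notin H}|x_i||u_i|.\tag{10}$$

*Stage 2: comparison of the fits.* Inequality (8) can be written as
$$\|u-y\|^2\le\|u-x\|^2+\langle e,h\rangle.$$
The left side is $\|c_T+e_T\|^2+\|u_{T^c}\|^2$, and $\|u_{T^c}\|\ge\|u_{H^c}\|$. Also $\|u-x\|^2=r^2+\|u_{H^c}\|^2-D$. Using (9), we obtain
$$E_0+D\le r^2+C\delta R^2.\tag{11}$$

*Stage 3: $R\le Cr$.* Split $T$ into $T\cap H$, the right roots of $x$ in $T\setminus H$, and a remainder $J$. A right root satisfies $a_i^2\le|x_i||u_i|/\kappa$. On $J$ we have $|a_j|\le|u_j|\le\tau$. Thus
$$R^2\le r^2+D/\kappa+|J|\tau^2.\tag{12}$$
We claim that
$$|J|\tau^2\le32\|e\|^2+4E_0/\sigma^2+2(N-1)\tau^2.\tag{13}$$
We may assume $32\|e\|^2<|J|\tau^2$. Then fewer than $|J|/2$ indices have $|e_i|>\tau/4$. Since $|H\setminus T|=|T\setminus H|\ge|J|$, some $i\in H\setminus T$ has $y_i=0$ and $\omega=|w_i|\ge3\tau/4$. Moreover, more than $|J|/2$ indices $j\in J$ have $|w_j|\le5\tau/4\le2\omega$. By Prop. 3.1, all but at most $N-1$ of them have $|c_j|>\sigma\omega$. Hence $E_0\ge(|J|/2-N+1)\sigma^2\tau^2/2$, which proves (13).

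The last term of (13) is at most $CD$ in each of our three cases.

- If $q>1/2$, it vanishes.
- If $m\ge2$, some entry of $x$ outside $H$ is a right root, so $D\ge\kappa\tau^2$ by (10).
- If $x$ solves the penalty formulation, the first- and second-order conditions in coordinate $i\in S$ give
$$\Lambda\ge(A^TA)_{ii}\ge\theta p(1-p)|x_i|^{p-2}=(1-p)\Lambda|a_i|/|x_i|.$$
Every non-zero entry is then a right root, and again $D\ge\kappa\tau^2$.

Combining (9) and (11)–(13) gives $R^2\le Cr^2+C\delta R^2$. For small $\delta$ this yields $R\le Cr$.

*Stage 4: counting.* By (9), (11) and Stage 3, the first two inequalities of (3) hold for small $\delta$. The third must therefore fail, so
$$\varepsilon D<2\|e\|\|\xi\|\le C\delta\tau\sqrt k\,\|\xi\|.$$
By (10), $D\ge\|\xi\|\max\{\tau,\|\xi\|\}$. By Prop. 2.1(c), $\|\xi\|\ge\kappa\tau\sqrt{m-1}$. Hence $D\ge\kappa\tau\sqrt{m/2}\,\|\xi\|$, and $m\le C\delta^2k$ follows. □

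In particular, if $\delta_{2k}$ is below a sufficiently small multiple of $k^{-1/2}$, depending on $p$, then no $p$-optimal vector is denser than a $k$-sparse Lasso solution that fits at least as well. The first example below shows that the order $k^{-1/2}$ cannot be relaxed.

## 4. Examples

### 4.1. An excess of order δ²k

**Proposition 4.1.** *For $0<p<q\le1$ there is $c_0>0$ with the following property. For every $\delta\in(0,1/3]$ and every even $k\ge2$, there are a square matrix $A$ with $\|A^TA-I\|\le\delta$, a vector $b$, and two penalty weights, such that the $L_p$ and $L_q$ penalty formulations have unique solutions $x$ and $y$ with*
$$\|Ax-b\|=\|Ay-b\|,\qquad\|y\|_0=k,\qquad\|x\|_0=k+\lfloor c_0\delta^2k\rfloor .$$

Proof: Let $v=(2,3)$. For small $d>0$, take the points $x^0$ and $y^0$ at distance $d$ from $v$ on the right-root curves for $p$ and $q$. With entrywise powers,
$$a^0:=v-x^0=p\theta(x^0)^{p-1},\qquad c^0:=v-y^0=q\theta'(y^0)^{q-1}.$$
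As $d\to0$, both weights tend to zero. The directions of $a^0$ and $c^0$ tend to those of $v^{p-1}$ and $v^{q-1}$, which differ. Fix $d$ so that $x^0\ne y^0$, all their entries are at least $1$, and $\theta,\theta'<1/4$. Then fix $X\ge1$ with $\alpha:=p\theta X^{p-1}\le\theta'$.

Form $x,y,a,c$ from $k/2$ copies of $x^0,y^0,a^0,c^0$, followed by $m$ coordinates with
$$x_j=X,\qquad y_j=0,\qquad a_j=\alpha,\qquad c_j=-\alpha .$$
Put $h=x-y$ and $e=h+a-c$. Then $\langle a+c,h\rangle=0$. The vector $e$ vanishes on the first $k$ coordinates and equals $X+2\alpha$ on the others. Hence $\|e\|\le C_0\sqrt{m/k}\,\|h\|$ with $C_0=C_0(p,q)$.

Take $c_0=C_0^{-2}$ and $m=\lfloor c_0\delta^2k\rfloor$. A multiple of a reflection gives a symmetric matrix $M$ with $Mh=e$ and $\|M\|\le\delta$. Set $A=(I-M)^{1/2}$ and $b=Ax+A^{-1}a$. Then
$$A^T(b-Ax)=a,\qquad A^T(b-Ay)=c,\qquad\|Ay-b\|^2-\|Ax-b\|^2=\langle a+c,h\rangle=0 .$$

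It remains to check global optimality. For $0<s\le1$ and all real $t$,
$$|1+t|^s\ge1+st-t^2 .$$
For $t\le-1$ the right side is negative. For $t>-1$, multiply $(1+t)^{s-1}\ge1+(s-1)t$ by $1+t$.

Since all $x_i\ge1$, moving from $x$ to $x+g$ changes the penalty by at least $\langle a,g\rangle-\theta\|g\|^2$. It changes the quadratic term by at least $-\langle a,g\rangle+\|g\|^2/4$. The sum is positive for $g\ne0$. The same argument applies to $y$, using $\theta'|g_j|^q\ge c_jg_j-\theta'g_j^2$ on its zero entries. □

### 4.2. One extra non-zero for q ≤ 1/2

For $q\le1/2$, Theorem 2.4 fails under arbitrarily small perturbations of the identity, already in dimension three.

**Proposition 4.2.** *Let $0<p<q\le1/2$ and $\delta>0$. There are a $3\times3$ matrix $A$ with $\|A^TA-I\|\le\delta$, a vector $b$, a $p$-optimal $x$ and a $q$-optimal $y$, with equal residuals, such that $\|x\|_0=3$ and $\|y\|_0=2$.*

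Proof: For large $V$ and small $\nu\ge0$, put $\alpha=V^{(p+q)/2-2}$ and
$$\Phi(g)=\big((1-\alpha)(1+g_1),\ \ 1+\nu+g_2,\ \ V+g_3+g_1/V\big).$$
Define $A$ and $b$ by $A\Phi(g)-b=g$. Then $A\to I$ as $V\to\infty$. For $s\in\{p,q\}$, the noise-constrained formulation with $d=1$ amounts to minimizing $f_s(g)=\|\Phi(g)\|_s^s-V^s$ over $\|g\|\le1$. The zero vector is infeasible, so every solution has residual exactly $1$.

First let $\nu=0$. As $V\to\infty$, $f_s$ converges uniformly to $t_1^s+t_2^s$, where $t_i=1+g_i\ge0$. The inequality $g_1^2+g_2^2\le1$ is equivalent to $(1-t_1-t_2)^2\le2t_1t_2$. Therefore
$$1\le t_1+t_2+\sqrt{2t_1t_2}\le(\sqrt{t_1}+\sqrt{t_2})^2\le(t_1^s+t_2^s)^{1/s}.$$
Equality throughout forces $t_1t_2=0$. So the limit function is minimized exactly at $P_1=(-1,0,0)$ and $P_2=(0,-1,0)$.

A feasible $g$ at a small distance $\zeta$ from $P_i$ has $1+g_i\ge\zeta^2/2$. For large $V$ this gives
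$$\Phi_i(g)^s\ge\Phi_i(g)^{1/2}\ge0.7\zeta,$$
whereas $\Phi_i(P_i)=0$. The other two terms of $f_s$ have total Lipschitz constant at most $0.6$ near $P_i$, because $s\le1/2$, one coordinate is near $1$, and the other is near $V$. Thus $P_i$ is the unique minimizer in a neighborhood that does not depend on $V$. For $P_1$, this remains true for all small $\nu\ge0$.

For $\nu=0$ and large $V$, every global minimizer is therefore $P_1$ or $P_2$. We have
$$f_s(P_2)-f_s(P_1)=sV^{s-2}(1+o(1))-s\alpha(1+o(1)),$$
which is negative for $s=p$ and positive for $s=q$.

Fix such a $V$, large enough that $\|A^TA-I\|\le\delta$, and take $\nu>0$ small. Minimizers of $f_q$ stay near $P_1$ and hence equal $P_1$. This gives $y=(0,1+\nu,V-1/V)$. Minimizers of $f_p$ stay near $P_2$, where $\Phi_1>0$, $\Phi_2\ge\nu>0$ and $\Phi_3>0$. □

For small $\delta$, the proof of Theorem 3.3 shows that the extra entry in this example must be a left root in the sense of [4]. The penalty formulation never produces such an entry.

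## 5. Conclusion

For exact projection, lowering the exponent at equal fit never adds a non-zero. For general sparse coding with $\delta_{2k}\le1/3$, it can add on the order of $\delta_{2k}^2k$ non-zeros and no more, apart from a single left root when the larger exponent is at most $1/2$. These results concern global solutions, and do not cover the local ones that iterative methods may return. Our constant $C(p,q)$ is not optimized and grows as $p$ approaches $q$. We do not know whether that growth is necessary.
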